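# A short proof of strong convergence of a self-adaptive forward-backward-forward algorithm, under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Hussain and Asiri stated a strong convergence theorem for a self-adaptive forward-backward-forward algorithm for split variational inequalities with a quasimonotone operator. Their proof uses two facts that do not follow from their hypotheses: the variational inequality describing the limit is solvable, and the operator, as a map on the whole space, is continuous at the points of the feasible set. We show by examples that the theorem is false if either is omitted. Assuming both, we give a short self-contained proof, with weaker conditions on the parameters. It needs no a priori bound on the iterates and no case analysis on the monotonicity of the error. We also show that their weak closedness condition (p) cannot be removed.

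*2010 Mathematics Subject Classification.* 47J25, 47J20, 90C25.

*Key words and phrases.* Split variational inequality, quasimonotone operator, forward-backward-forward algorithm, viscosity approximation.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The variational inequality of an operator $F:C\to H$ and its dual have the solution sets

$$\mathrm{Sol}(C,F)=\{q\in C:\langle F(q),x-q\rangle\ge0\ \ \forall x\in C\},$$

$$\mathrm{Sol}_d(C,F)=\{q\in C:\langle F(x),x-q\rangle\ge0\ \ \forall x\in C\}.$$

An operator $F$ is *quasimonotone* on a set if, for all $x,y$ in that set,

$$\langle F(y),x-y\rangle>0\ \Longrightarrow\ \langle F(x),x-y\rangle\ge0 .$$

It is *pseudomonotone* if this implication also holds with $\ge$ in the premise.

Korpelevich's extragradient method [5] solves monotone Lipschitz problems with two projections per step, and Tseng's forward-backward-forward method [11] needs only one. Vuong [12] and Boţ, Csetnek and Vuong [3] studied these methods for pseudomonotone operators in Hilbert space. Liu and Yang [6] treated quasimonotone operators, for which a solution need not solve the dual problem.

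For $\varphi:C\to H$ and $\phi:C\to C$, the generalized variational inequality of Noor [9] has the solution set

$$\mathrm{Sol}(C,\varphi,\phi)=\{q\in C:\langle\varphi(q),\phi(x)-\phi(q)\rangle\ge0\ \ \forall x\in C\}.$$

Yin, Hussain and Asiri [14] considered a nonlinear version of the split problem of Censor, Gibali and Reich [4]. Given a quasimonotone operator $\psi$, one seeks a point of

$$\Xi=\{x\in\mathrm{Sol}(C,\varphi,\phi):\phi(x)\in\mathrm{Sol}_d(C,\psi)\}.$$

Their algorithm combines Tseng's step with a viscosity term [8] built from a contraction $\mathcal C$ and a constant $\xi>0$. Their main result, [14, Theorem 3.1], asserts that if $\Xi\ne\emptyset$, then the iterates converge strongly to a point $x^*$ with

$$x^*\in\Xi,\qquad\langle\xi\mathcal C(x^*)-\phi(x^*),\phi(y)-\phi(x^*)\rangle\le0\quad\forall y\in\mathrm{Sol}(C,\varphi,\phi)\cap\phi^{-1}(\mathrm{Sol}(C,\psi)).\tag{1.1}$$

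**That theorem is false as stated**, for two independent reasons.

1. Remark 3.2(iii) of [14] asserts without proof that (1.1) is solvable. This can fail even when $H=\mathbb R$ (Example 3.1).
2. The passage from (3.53) to (3.54) in [14] uses continuity of $\psi$ along sequences that approach $C$ from outside. Only Lipschitz continuity on $C$ is assumed, and this is not enough (Example 3.2(b)).

The purpose of this paper is to give a simple proof of the theorem with these two facts assumed. Solvability of (1.1) is itself part of the asserted conclusion. Hence, when $\psi:H\to H$ is continuous at the points of $C$, we obtain the conclusion of [14] in every case in which it is true.

The proof in [14] first bounds the iterates. It then distinguishes two cases by Maingé's lemma [7], shows that several residuals vanish one after another, identifies weak limits through a maximal monotone operator, and applies Xu's lemma [13]. We know of no other proof of this theorem. Arguments of this kind are usually shortened by quoting a general result such as those in [1, 2, 10], which moves the case distinction into the quoted result.

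We use none of these tools. After the substitution $u=\phi(x)$, the two projection inequalities give a single recursion. Its perturbation term contains a concave quadratic and the negative of the squared residuals. At the indices where this term is too large, the quadratic bounds the iterates and the residuals tend to zero. One weak limit then gives a contradiction.

Several ingredients are borrowed. Estimate (3.6) is Tseng's, in the adaptive form of [3, Proposition 3.1 and Remark 3.4]. The perturbation argument in Lemma 2.1(ii) comes from [3, 12], and its quasimonotone form from [6, 14]. The closing lines of our proof are the usual proof of Xu's lemma. Keeping a negative residual inside the perturbation term of Xu's recursion is also a known device, which we recall from work on split common fixed point problems.

## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The metric projection $\mathrm{proj}_C$ is nonexpansive and satisfies

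$$\langle\mathrm{proj}_C[p]-p,\ \mathrm{proj}_C[p]-x\rangle\le0\qquad\forall p\in H,\ x\in C.\tag{2.1}$$

If $F$ is continuous on $C$, then $\mathrm{Sol}_d(C,F)\subset\mathrm{Sol}(C,F)$. To see this, replace $x$ by $q+\lambda(x-q)$ in the dual inequality, divide by $\lambda$, and let $\lambda\downarrow0$. If $F$ is pseudomonotone on $C$, the opposite inclusion holds by definition.

The operator $\varphi$ is *$\vartheta$-inverse strongly $\phi$-monotone*, where $\vartheta>0$, if

$$\langle\varphi(x)-\varphi(y),\phi(x)-\phi(y)\rangle\ge\vartheta\|\varphi(x)-\varphi(y)\|^2\qquad\forall x,y\in C.$$

For $\phi=I$ we say *$\vartheta$-inverse strongly monotone*. Such an operator is monotone and $1/\vartheta$-Lipschitz.

Condition (p) of [14] for an operator $F:H\to H$ is

$$q_n\rightharpoonup q\ \text{ and }\ \liminf_{n\to\infty}\|F(q_n)\|=0\quad\Longrightarrow\quad F(q)=0.\tag{p}$$

The convergence here is weak, as it is where the condition is applied in [14].

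**Lemma 2.1.** *Let $F$ be continuous on $C$. Suppose that $q_n\in C$, $q_n\rightharpoonup q$, and*

$$\liminf_{n\to\infty}\langle F(q_n),x-q_n\rangle\ge0\qquad\forall x\in C.$$

*(i) If $F$ is monotone on $C$, then $q\in\mathrm{Sol}_d(C,F)$.*

*(ii) If $F:H\to H$ is quasimonotone on $H$, is continuous at every point of $C$, and satisfies (p), then $q\in\mathrm{Sol}_d(C,F)$ or $F(q)=0$.*

*In both cases $q\in\mathrm{Sol}(C,F)$.*

*Proof.* Since $C$ is weakly closed, $q\in C$. Fix $x\in C$. For (i), pass to the limit in $\langle F(x),x-q_n\rangle\ge\langle F(q_n),x-q_n\rangle$.

For (ii), suppose that $F(q)\ne0$. By (p), $\liminf_n\|F(q_n)\|>0$. Choose $\varepsilon_n\to0$ with $\langle F(q_n),x-q_n\rangle+\varepsilon_n>0$, and for large $n$ put

$$p_n=x+\varepsilon_nF(q_n)/\|F(q_n)\|^2.$$

Then $p_n\to x$ and $\langle F(q_n),p_n-q_n\rangle>0$. Quasimonotonicity gives $\langle F(p_n),p_n-q_n\rangle\ge0$. Since $F(p_n)\to F(x)$, we obtain $\langle F(x),x-q\rangle\ge0$. $\square$

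## 3. Main results

We use the following assumptions on the operators.

- **(A1)** $\mathcal C:C\to H$ is a $\theta$-contraction. The map $\phi:C\to C$ is onto and $\tau$-strongly monotone, that is, $\langle\phi(x)-\phi(y),x-y\rangle\ge\tau\|x-y\|^2$ with $\tau>0$. The map $\varphi:C\to H$ is $\vartheta$-inverse strongly $\phi$-monotone.
- **(A2)** $\psi:H\to H$ is quasimonotone on $H$, is $L$-Lipschitz on $C$, and satisfies (p).
- **(A3)** As a map on $H$, $\psi$ is continuous at every point of $C$.

Assumptions (A1) and (A2) are made in [14]. Assumption (A3) is the added one. It is automatic if $C=H$ or if $\psi$ is Lipschitz on $H$.

Fix $\xi>0$, $\eta\in(0,1)$, sequences $\{t_n\},\{\sigma_n\},\{\rho_n\}$ in $[0,1]$, and a positive sequence $\{\alpha_n\}$. Our $t_n,s_n,v_n$ are denoted $\vartheta_n,\varsigma_n,\hat y_n$ in [14].

**Algorithm 3.1.** Choose $x_0\in C$ and $s_0>0$. For $n=0,1,\dots$, perform the following steps.

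*Step 1.* $v_n=\mathrm{proj}_C[t_n\xi\mathcal C(x_n)+(1-t_n)(\phi(x_n)-\alpha_n\varphi(x_n))]$.

*Step 2.* $y_n=\mathrm{proj}_C[v_n-s_n\psi(v_n)]$ and $w_n=y_n+s_n(\psi(v_n)-\psi(y_n))$.

*Step 3.* $\phi(x_{n+1})=\mathrm{proj}_C[(1-\rho_n)\phi(x_n)+\rho_n((1-\sigma_n)v_n+\sigma_nw_n)]$.

*Step 4.* $s_{n+1}=\min\{s_n,\ \eta\|v_n-y_n\|/\|\psi(v_n)-\psi(y_n)\|\}$ if $\psi(v_n)\ne\psi(y_n)$, and $s_{n+1}=s_n$ otherwise.

**Remark 3.1.** (i) Strong monotonicity gives $\tau\|x-y\|\le\|\phi(x)-\phi(y)\|$. Thus $\phi$ is a bijection of $C$ with a $1/\tau$-Lipschitz inverse, and Step 3 determines $x_{n+1}$.

(ii) Step 3 in [14] has no projection, so it defines $x_{n+1}$ only when the point in brackets lies in $C$. In that case our projection does nothing. Every sequence generated by the algorithm of [14] is therefore generated by Algorithm 3.1.

(iii) The sequence $\{s_n\}$ is nonincreasing and bounded below by $\min\{s_0,\eta/L\}$. Together with Step 4, this gives

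$$\frac{s_n}{s_{n+1}}\to1,\qquad\|w_n-y_n\|\le\eta\frac{s_n}{s_{n+1}}\|v_n-y_n\|.\tag{3.1}$$

**Theorem 3.1.** *Assume (A1)–(A3) and*

- *(C1) $t_n\to0$ and $\sum_n\rho_nt_n=\infty$;*
- *(C2) $\liminf_n\sigma_n>0$;*
- *(C3) $\theta\xi<\tau$ and $0<\liminf_n\alpha_n\le\limsup_n\alpha_n<2\vartheta$.*

*If (1.1) has a solution $x^*$, then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $x^*$. In particular, (1.1) has at most one solution.*

*Proof.* Put

$$u_n=\phi(x_n),\quad z=\phi(x^*),\quad A=\varphi\circ\phi^{-1},\quad f=\xi\,\mathcal C\circ\phi^{-1},\quad\kappa=1-\theta\xi/\tau>0.$$

Then $f$ is $(1-\kappa)$-Lipschitz, $A$ is $\vartheta$-inverse strongly monotone, and $\phi$ maps $\mathrm{Sol}(C,\varphi,\phi)$ onto $\mathrm{Sol}(C,A)$. So (1.1) says that $z\in\mathrm{Sol}(C,A)\cap\mathrm{Sol}_d(C,\psi)$ and

$$\langle f(z)-z,q-z\rangle\le0\qquad\forall q\in\mathrm{Sol}(C,A)\cap\mathrm{Sol}(C,\psi).\tag{3.2}$$

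Applying (2.1) to Steps 1 and 2 gives, for every $x\in C$,

$$(1-t_n)\langle v_n-u_n+\alpha_nAu_n,v_n-x\rangle\le t_n\langle f(u_n)-v_n,v_n-x\rangle,\tag{3.3}$$

$$\langle y_n-v_n+s_n\psi(v_n),y_n-x\rangle\le0.\tag{3.4}$$

Define

$$h(v)=2\langle f(z)-z,v-z\rangle-\kappa\|v-z\|^2,\qquad r_n=\|u_n-v_n\|^2+\|v_n-y_n\|^2.$$

The function $h$ is bounded above, and the set $\{h>0\}$ is bounded.

*The recursion.* Take $x=z$ in (3.3). Its three terms satisfy

$$2\langle v_n-u_n,v_n-z\rangle=\|v_n-z\|^2-\|u_n-z\|^2+\|u_n-v_n\|^2,$$

$$\begin{aligned}\langle Au_n,v_n-z\rangle&\ge\langle Au_n-Az,v_n-z\rangle\\&\ge\vartheta\|Au_n-Az\|^2-\|Au_n-Az\|\,\|u_n-v_n\|\ \ge\ -\frac{\|u_n-v_n\|^2}{4\vartheta},\end{aligned}$$

$$2\langle f(u_n)-v_n,v_n-z\rangle\le(1-\kappa)\|u_n-z\|^2-\|v_n-z\|^2+h(v_n).$$

The second estimate uses $z\in\mathrm{Sol}(C,A)$. The third uses $2\langle f(u_n)-f(z),v_n-z\rangle\le(1-\kappa)(\|u_n-z\|^2+\|v_n-z\|^2)$. Substitution gives

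$$\|v_n-z\|^2\le(1-\kappa t_n)\|u_n-z\|^2+t_nh(v_n)-(1-t_n)\Big(1-\frac{\alpha_n}{2\vartheta}\Big)\|u_n-v_n\|^2.\tag{3.5}$$

Now take $x=z$ in (3.4) and subtract $s_n\langle\psi(y_n),y_n-z\rangle\ge0$. This gives $\langle w_n-v_n,y_n-z\rangle\le0$. Hence, by (3.1),

$$\begin{aligned}\|w_n-z\|^2&=\|v_n-z\|^2-\|v_n-y_n\|^2+\|w_n-y_n\|^2+2\langle w_n-v_n,y_n-z\rangle\\&\le\|v_n-z\|^2-\big(1-\eta^2s_n^2/s_{n+1}^2\big)\|v_n-y_n\|^2.\end{aligned}\tag{3.6}$$

Choose $b>0$ such that, for large $n$, both $(1-t_n)(1-\alpha_n/(2\vartheta))$ and $\sigma_n(1-\eta^2s_n^2/s_{n+1}^2)$ are at least $b$. Step 3, convexity of $\|\cdot\|^2$, (3.6) and (3.5) give, for large $n$,

$$\begin{aligned}\|u_{n+1}-z\|^2&\le(1-\rho_n)\|u_n-z\|^2+\rho_n\big(\|v_n-z\|^2-b\|v_n-y_n\|^2\big)\\&\le(1-\kappa\rho_nt_n)\|u_n-z\|^2+\rho_n\big(t_nh(v_n)-br_n\big).\end{aligned}\tag{3.7}$$

*The perturbation term.* Fix $\varepsilon>0$. We claim that

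$$t_nh(v_n)-br_n\le\kappa\varepsilon t_n\qquad\text{for all large }n.\tag{3.8}$$

Otherwise $0\le br_n<t_n(h(v_n)-\kappa\varepsilon)$ along a subsequence, to which we restrict $n$ in this paragraph. Then $h(v_n)>\kappa\varepsilon$, so $\{v_n\}$ is bounded. Also $r_n\to0$, because $h$ is bounded above and $t_n\to0$. After a further extraction, $u_n$ and $v_n$ converge weakly to the same point $q$. Since $2\langle f(z)-z,v_n-z\rangle\ge h(v_n)$, we have

$$2\langle f(z)-z,q-z\rangle\ge\kappa\varepsilon>0.$$

The sequences $f(u_n)$, $Au_n$ and $\psi(v_n)$ are bounded by Lipschitz continuity, while $\alpha_n$ and $s_n$ stay away from zero. As $t_n\to0$ and $r_n\to0$, inequalities (3.3) and (3.4) yield

$$\liminf_n\langle Au_n,x-u_n\rangle\ge0,\qquad\liminf_n\langle\psi(v_n),x-v_n\rangle\ge0\qquad\forall x\in C.$$

By Lemma 2.1, $q\in\mathrm{Sol}(C,A)\cap\mathrm{Sol}(C,\psi)$. This contradicts (3.2) and proves (3.8).

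*Conclusion.* By (3.7) and (3.8), for all large $n$,

$$\|u_{n+1}-z\|^2-\varepsilon\le(1-\kappa\rho_nt_n)\big(\|u_n-z\|^2-\varepsilon\big).$$

The factors $1-\kappa\rho_nt_n$ lie in $[0,1]$, and their product from any index onward is zero by (C1). Thus $\limsup_n\|u_n-z\|^2\le\varepsilon$. Since $\varepsilon$ is arbitrary, $\|x_n-x^*\|\le\|u_n-z\|/\tau\to0$. $\square$

**Remark 3.2.** The conditions of [14, Theorem 3.1] imply (C1)–(C3). That paper also requires weak continuity of $\phi$, the inequality $\tau<2\vartheta$, and the bounds $\liminf\rho_n>0$, $\limsup\rho_n<1$ and $\limsup\sigma_n<1$. None of these is needed above.

In two common situations, (1.1) is automatically solvable.

**Corollary 3.1.** *Assume (A1)–(A3), (C1)–(C3) and $\Xi\ne\emptyset$. If $\psi$ is pseudomonotone on $C$, or has no zero in $C$, then (1.1) has a unique solution and $\{x_n\}$ converges strongly to it.*

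*Proof.* In both cases $\mathrm{Sol}(C,\psi)=\mathrm{Sol}_d(C,\psi)$. In the second case this follows from Lemma 2.1(ii) applied to constant sequences. With $A$ and $f$ as above, we therefore have

$$S:=\phi(\Xi)=\mathrm{Sol}(C,A)\cap\mathrm{Sol}(C,\psi)=\mathrm{Sol}_d(C,A)\cap\mathrm{Sol}_d(C,\psi).$$

This set is nonempty, closed and convex. The contraction $\mathrm{proj}_S\circ f$ has a fixed point $z\in S$, and (2.1) for $S$ gives (3.2). So $\phi^{-1}(z)$ solves (1.1), and Theorem 3.1 applies. $\square$

The remaining examples show that the added hypotheses and condition (p) cannot be omitted. They play no part in the proof above. In all of them,

$$\phi=I,\quad\varphi=0,\quad\mathcal C\text{ is constant},\quad\xi=\tau=\vartheta=\alpha_n=1,\quad\theta=\eta=\rho_n=\sigma_n=\tfrac12,\quad s_0=1.$$

The parameter conditions of [14] then hold whenever $t_n\to0$ and $\sum t_n=\infty$. The projection in Step 3 is never active in these examples.

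**Example 3.1** (solvability of (1.1) is needed). Let $H=\mathbb R$, $C=[-1,1]$, $\psi(x)=x^2$, $\mathcal C=0$ and $t_n=1/(n+1)$. Then (A1)–(A3) hold, $\mathrm{Sol}(C,\psi)=\{-1,0\}$, and $\Xi=\mathrm{Sol}_d(C,\psi)=\{-1\}$. Starting from $x_0=0$ gives $x_n=0$ for all $n$, and $0\notin\Xi$. Here (1.1) fails for $x^*=-1$ and $y=0$.

**Example 3.2** ((p) and (A3) are needed). Regard $E=L^2([0,1];\mathbb C)$ as a real Hilbert space, and let $e$ be the constant function $1$. Put $(Bp)(\omega)=i\omega p(\omega)$ and $U_\lambda=\exp(-\lambda B)$. The operator $B$ is skew and injective, with $\|B\|\le1$. Each $U_\lambda$ is unitary, and $U_\lambda e\rightharpoonup0$ as $\lambda\to\infty$ by the Riemann–Lebesgue lemma.

Let $H=\mathbb R\times E$, and let $C$ be the closed ball of radius $2$ about the origin. Take $\mathcal C\equiv(0,e)$ and $x_0=(\frac14,0)$. Divide the indices into consecutive blocks $k=2,3,\dots$. Block $k$ consists of $2k$ indices with $t_n=2(1-2^{-1/k})$, followed by $k4^{k+1}$ indices with $t_n=0$. Then $0\le t_n<1$, $t_n\to0$ and $\sum t_n=\infty$. The product of the numbers $1-t_n/2$ over the first part of each block is $\frac14$.

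We first run the algorithm with the auxiliary operator $\psi_0(c,p)=(0,cBp)$. Write $x_n=(c_n,p_n)$ and $v_n=(\gamma_n,q_n)$. By induction,

$$\gamma_n=(1-t_n)c_n,\qquad q_n=t_ne+(1-t_n)p_n,\qquad y_n=(\gamma_n,q_n-\gamma_nBq_n),$$

$$c_{n+1}=(1-t_n/2)c_n,\qquad p_{n+1}=\tfrac12p_n+\tfrac14q_n+\tfrac14(I-\gamma_nB+\gamma_n^2B^2)q_n.$$

Indeed, $0<\gamma_n\le\frac14$, and $|1-ia-a^2|\le1$ for $0\le a\le1$. Hence $\|p_n\|,\|q_n\|\le1$, and no projection is active. Moreover $\|\psi_0(v_n)-\psi_0(y_n)\|\le\gamma_n\|v_n-y_n\|$, so $s_n$ remains equal to $1$.

On the first part of block $k$ we have $\gamma_n\le4^{1-k}$, and so

$$p_{n+1}=(1-t_n/2)p_n+(t_n/2)e+O(4^{-k}).$$

On the second part we have $q_n=p_n$ and $\gamma_n=4^{-k}$, and so

$$p_{n+1}=U_{4^{-k-1}}\,p_n+O(16^{-k}).$$

The implied constants are absolute. Let $\bar p_k$ be the value of $p_n$ at the first index of block $k$. Summing the errors shows that, for $n$ in block $k$, there are $\lambda_n\in[0,k]$ and $\mu_n\in[\frac14,1]$ with

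$$p_n=U_{\lambda_n}\big(\mu_n\bar p_k+(1-\mu_n)e\big)+O(k4^{-k}),\qquad\bar p_{k+1}=U_k\big(\tfrac14\bar p_k+\tfrac34e\big)+O(k4^{-k}).$$

The second formula and $\|\bar p_{k-1}\|\le1$ give $\langle\bar p_k,U_{k-1}e\rangle\ge\frac12-o(1)$. The first then gives

$$\langle p_n,U_{\lambda_n+k-1}e\rangle\ge\tfrac18-o(1).$$

Since $U_{\lambda_n+k-1}e\rightharpoonup0$, no subsequence of $\{x_n\}$ converges in norm.

(a) We have $v_n-x_n\to0$ and $y_n-v_n\to0$, so the set $K=\{v_n,y_n:n\ge0\}$ is closed. It does not meet the hyperplane $c=0$. The Lipschitz function

$$g(c,p)=|c|+\mathrm{dist}((c,p),K)$$

is therefore positive on $H$. Define $\psi(c,p)=g(c,p)\,(0,Bp)$. This operator is continuous on $H$ and Lipschitz on $C$. As a positive multiple of a monotone operator, it is pseudomonotone on $H$ (compare [3, Example 2.1]). It agrees with $\psi_0$ on $K$, so it generates the same iterates.

Since $\langle\psi(x),x\rangle=0$, we have $0\in\Xi$. If $(c,p)\in\mathrm{Sol}(C,\psi)$, then $\langle(0,Bp),x\rangle\ge0$ for all $x$ in the ball $C$, which forces $p=0$. Thus $x^*=0$ solves (1.1). Every hypothesis of Theorem 3.1 other than (p) holds, yet $\{x_n\}$ does not converge strongly.

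(b) Let $H'=H\times\mathbb R$ and $C'=C\times\{0\}$, and identify $C$ with $C'$. Define

$$\psi'(x,0)=(\psi(x),1)\quad(x\in C),\qquad\psi'(X)=\frac{X-\mathrm{proj}_{C'}[X]}{\|X-\mathrm{proj}_{C'}[X]\|}\quad(X\notin C').$$

Then $\psi'$ is Lipschitz on $C'$. It satisfies (p) vacuously, because $\|\psi'\|\ge1$ everywhere.

It is also pseudomonotone on $H'$. For two points of $C'$, this follows from (a). For two points outside $C'$, it follows from the monotonicity of $I-\mathrm{proj}_{C'}$. For $X\notin C'$ and $Y\in C'$, inequality (2.1) gives $\langle\psi'(X),X-Y\rangle>0$, which settles the implication in both orders.

The constant last coordinate of $\psi'$ on $C'$ changes neither the solution sets nor the iterates. So all hypotheses of [14, Theorem 3.1] hold and (1.1) is solvable, but the iterates do not converge strongly. Of the hypotheses of our Theorem 3.1, only (A3) fails.

## 4. Concluding remarks

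Under (A1)–(A3) and (C1)–(C3), the iterates converge strongly to a solution of (1.1) exactly when (1.1) has one. The proof consists of the recursion (3.7) and the subsequence argument for (3.8). Boundedness and vanishing residuals are needed only along that subsequence, where they follow at once.

The paper [14] ends by asking whether condition (p) can be weakened or removed. Example 3.2(a) shows that it cannot be removed, even for a continuous pseudomonotone operator. We have not determined how the iterates behave in general when $\Xi\ne\emptyset$ but (1.1) has no solution. Example 3.1 shows that they may converge to a point outside $\Xi$.
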